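\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\xf}{x^{*}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Local Convergence Speed of Predictive Feedback Chaos Control for Generic Orbits and Typical Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive feedback control stabilizes a periodic orbit through a single real gain. Bick, Timme, and Kolodziejski adapted this gain online to reach the speed obtained by minimizing the \emph{largest} eigenvalue modulus of the controlled map. We show that, for a $C^3$ map with generic first and second derivatives at the orbit, the optimal local speed is obtained by minimizing the \emph{smallest} modulus. An adaptation method with bounded, possibly large gains of both signs attains this speed on a set of initial conditions of density one at the orbit. No gain sequence that keeps the trajectory near the orbit is faster. The method converges from a full neighborhood, even if no constant gain stabilizes the orbit. A single real eigenvalue makes convergence superlinear on the set of density one; if the map is known exactly, the orbit can then be reached in finitely many steps.
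\end{abstract}

\section{Introduction}

A chaotic attractor typically contains many unstable periodic orbits, and chaos control selects one of them by a perturbation that vanishes on the orbit \cite{OGY}. Predictive feedback control (PFC) \cite{SVL,Polyak,SD} does so with one real parameter. If the orbit corresponds to a fixed point $\xf$ of $f:\R^n\to\R^n$, the controlled dynamics is
\begin{equation}\label{eq:PFC}
x_{k+1}=x_k+\mu_k\bigl(f(x_k)-x_k\bigr).
\end{equation}
We ask how small the asymptotic convergence speed $\limsup_k\|x_k-\xf\|^{1/k}$ can be made by adapting the gain $\mu_k$. Smaller values mean faster convergence.

Let $a_1,\dots,a_n$ be the eigenvalues of $\id-\ud f|_{\xf}$. The main theorem of Bick, Timme, and Kolodziejski \cite{BTK} gives an adaptation with speed
\[
\lambda_\infty=\min_{\mu\in\R}\max_i|1-\mu a_i|,
\]
that of the best constant gain. It assumes that a constant gain stabilizes $\xf$, that a Lipschitz condition holds, and that the operator norm in use equals the spectral radius at the optimal gain. An adaptive step size with the same aim was recently studied for quadratic minimization \cite{Wang}.

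Gains that keep varying can do better. Stalled control \cite{Stall,Faster} alternates between controlled and uncontrolled steps, and suitable step size rules converge superlinearly for symmetric positive definite linear problems; see \cite{Gu} and the references there. These methods act through the linearization, a bilinear control system of the kind studied in \cite{Tie}. In that system no sequence of real gains can beat
\[
\lambda_+=\max_i\min_{\mu\in\R}|1-\mu a_i|
\]
from a general initial condition, and $\lambda_+>0$ as soon as one eigenvalue is not real. Dmitrishin, Iacob, and Stokolos \cite{DIS} obtain superlinear convergence for complex spectra with a different controller, which combines several iterates of the map with several coefficients.

Here we keep the controller \eqref{eq:PFC} and pass the limit $\lambda_+$ by using the quadratic terms of $f$. We assume that $f$ is $C^3$, that its first two derivatives at $\xf$ satisfy an explicit generic condition, and that large gains of both signs are allowed. Neither stabilizability by a constant gain nor a special norm is needed. Our adaptation converges from every point near $\xf$ with speed at most $\lambda_+<1$. On a set of density one at $\xf$ its speed is
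\[
\lambda_-=\min_i\min_{\mu\in\R}|1-\mu a_i|,
\]
and no trajectory of \eqref{eq:PFC} that starts off $\xf$ and stays near it is faster. Under these assumptions $\lambda_-<\lambda_\infty$ whenever $n\ge3$, and $\lambda_-=0$ whenever $n$ is odd. The price is a transient in which the trajectory moves away from $\xf$, though still within a small neighborhood.

The proof draws on several known ideas. Quadratic terms and Brouwer's theorem are standard tools for control systems with an uncontrollable linearization \cite{Coron,Marbach}. Enlarging a set of available motions by conjugation and convex combination goes back to Jurdjevic and Kupka \cite{JK}. Shugart and Altschuler \cite{SA} exploit the second order effect of two opposite steps in min-max optimization. To our knowledge, what is new is that these tools let one eigendirection of \eqref{eq:PFC} control all the others, and that this determines the optimal speed.

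Section~2 fixes notation and the genericity condition. Section~3 presents the method and proves the main result, Theorem~\ref{thm:Main}. Section~4 treats a three-dimensional H\'enon map, for which the bound $\lambda_+$ on the remaining initial conditions is sharp. We close with a discussion.

\section{Preliminaries}

Let $f:\R^n\to\R^n$ be $C^3$ near a fixed point $\xf$. Orbits of period $p$ are covered by passing to the $p$-th iterate. Put
\[
v=f-\id,\qquad g_\mu=\id+\mu v,\qquad A=\id-\ud f|_{\xf},\qquad Q=\tfrac12\,\ud^2f|_{\xf}.
\]
A \emph{word} of length $N$ is a list of real gains $w=(\mu_1,\dots,\mu_N)$. It acts by $g_w=g_{\mu_N}\circ\dots\circ g_{\mu_1}$, whose derivative at $\xf$ is $P_w(A)$ with $P_w(a)=\prod_k(1-\mu_ka)$. Since $g_0=\id$, words can be padded with zeros.

Let $a_1,\dots,a_n$ be the eigenvalues of $A$, listed with multiplicity. If they are simple, define $\bar\imath$ by $a_{\bar\imath}=\overline{a_i}$ and choose eigenvectors $e_i$ of Hermitian length one with $e_{\bar\imath}=\overline{e_i}$. We identify quadratic maps with symmetric bilinear maps and write $Q(e_i,e_j)=\sum_lQ^l_{ij}e_l$.

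\begin{defn}
The fixed point $\xf$ is \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] $\sum_im_ia_i\ne0$ for all $m\in\mathbb Z^n$ with $0<\sum_i|m_i|\le6$, and
\item[(N2)] $Q^l_{ii}\ne0$ whenever $l\notin\{i,\bar\imath\}$.
\end{itemize}
\end{defn}

Condition (N1) makes the eigenvalues simple, so (N2) is meaningful. The two conditions hold on an open set of pairs $(A,Q)$ of full measure. Indeed, the product of the expressions in (N1) is symmetric in the $a_i$, hence a polynomial in the entries of $A$, and it is not identically zero. For given $A$, Condition (N2) excludes finitely many proper subspaces of maps $Q$. From now on $\xf$ is nondegenerate.

We call a set $T=\{i,\bar\imath\}$ a \emph{mode} and write $a_T$ for either of its eigenvalues. By (N1), the real parts of the $a_i$ are nonzero and differ between modes. Moreover, the numbers
\[
\omega^l_{ij}=a_i+a_j-a_l
\]
have nonzero real part, and among triples with $l\notin\{i,j\}$ the number $\omega^l_{ij}$ determines $l$ and the unordered pair $i,j$. In particular, such a number is real only if $l=\bar l$ and $\{i,j\}=\{\bar\imath,\bar\jmath\}$.

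The \emph{amplitudes} of $y=\sum_iy_ie_i$ are the numbers $|y_i|$. We use the norm $|y|=\max_i|y_i|$ and reserve $\|\cdot\|$ for the Euclidean norm. If $I$ is a union of modes, $E_I$ is the space of real vectors in the span of $\{e_i:i\in I\}$, and $y=y_I+y_{I^c}$ with $y_I\in E_I$ and $y_{I^c}\in E_{I^c}$.

The minimum
\[
\sigma_i=\min_{\mu\in\R}|1-\mu a_i|=\frac{|\im a_i|}{|a_i|}<1
\]
is attained at $\mu=\re(1/a_i)$ and depends only on the mode. Thus
\[
\lambda_-=\min_i\sigma_i\ \le\ \lambda_+=\max_i\sigma_i\ \le\ \lambda_\infty .
\]
If $\lambda_-=\lambda_\infty$, then all $a_i$ share both $\sigma_i$ and $\re(1/a_i)$, so there is only one mode. Hence $\lambda_-<\lambda_\infty$ for $n\ge3$.

For $0<\gamma<1$ define the set of \emph{typical} initial conditions
\[
G_\gamma=\bigl\{x:\ |(x-\xf)_i|\ge|x-\xf|^{1+\gamma}\text{ for all }i\bigr\}.
\]
Its complement fills a fraction $O(r^\gamma)$ of the ball of radius $r$ about $\xf$, so $G_\gamma$ has density one at $\xf$. In the linearization of \eqref{eq:PFC} each step multiplies the $i$-th amplitude by at least $\sigma_i$. There, no gain sequence has speed below $\lambda_+$ on $G_\gamma\setminus\{\xf\}$.

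\section{An Adaptation Method That Uses the Quadratic Terms}

\subsection{Close to a fixed point}

Define the real quadratic map $h$ by $h^l_{ij}=Q^l_{ij}/\omega^l_{ij}$ and introduce the \emph{normal coordinates}
\[
\xi=(x-\xf)+h(x-\xf).
\]
This is the first step of Poincar\'e's normalization of the vector field $v$, and it gives $\ud\xi\,v=-A\xi+O(|\xi|^3)$. Since $\xi$ is a quadratic polynomial, $\xi(x+\mu v)=\xi(x)+\mu\,\ud\xi\,v+\mu^2h(v)$. In normal coordinates we therefore have
\begin{equation}\label{eq:Normal}
g_\mu(\xi)=(\id-\mu A)\xi+\mu^2R(\xi)+O(|\xi|^3),\qquad R^l_{ij}=\frac{a_ia_j}{\omega^l_{ij}}\,Q^l_{ij},
\end{equation}
uniformly for bounded $\mu$. By (N2), $R^l_{ii}\ne0$ for $l\notin\{i,\bar\imath\}$.

For a nonempty union of modes $I$, the \emph{horn} of aperture $C$ is
\[
\Hn_I(C)=\{\xi\ne0:\ |\xi_{I^c}|\le C|\xi|^2\}.
\]
Its small elements satisfy $|\xi|=|\xi_I|$. If $w$ is a fixed word with $P_w(a_i)\ne0$ for $i\in I$, then $g_w$ maps the small elements of $\Hn_I(C)$ into some $\Hn_I(C')$.

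Inside a horn, the modes outside $I$ are no larger than the quadratic terms, which can therefore control them. The method first drives the state into the horn of one mode, typically a mode $D$ that can be expanded fastest. It then passes to the horn of a target mode $T$ and descends along it. Progress from $D$ to $T$ is measured by
\[
\Phi(\xi)=\frac{|\xi_D|+|\xi|^2}{(|\xi_T|+|\xi|^2)^2}.
\]

The controller is not given $\xf$, $A$, or $Q$, and it works in rounds. At the start of a round it forms the second order Taylor polynomial $\hat v$ of $v$ at the current state $x$, and finds the zero $\hat x$ of $\hat v$ nearest to $x$. A hat marks an object defined from $(\hat v,\hat x)$ in place of $(v,\xf)$. Thus $\hat\xi$ is the current state in the normal coordinates of this model, and $\hat\xi'$ is the end point that the model predicts for a word. Amplitudes, norms, horns, and $\Phi$ of hatted vectors refer to the eigenbasis of $\hat A$. Modes are labeled by the order of their real parts. The word chosen in a round is applied to the true system.

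\begin{alg}\label{alg:Main}
Let parameters $\nu\in\mathbb N$ and $M>0$ and an initial condition $x_0$ with $v(x_0)\ne0$ be given.
\begin{description}
\item[\it Step 1 (Separate).] Let $T$ be a mode minimizing $\hat\sigma_T$, let $\varsigma$ be the sign of $\re\hat a_T$, and let $D$ be the mode maximizing $\varsigma\re\hat a_D$. For $b=1,\dots,n^2$ let $W_b$ consist of $b\nu^2$ gains $-\varsigma/\nu$ followed by the gain $e^{\nu^2}$. Among all $b$ and all integers $t\ge0$ for which
\[
\hat\eta=P_{W_b}(\hat A)^t\hat\xi\ \in\ \Hn_J(1)\quad\text{for some mode }J,
\]
choose a pair minimizing $|\hat\eta|$, and apply $W_b$ exactly $t$ times. If $J\ne D$, replace $T$ by $J$. If now $J=T$, skip Step~2.

\item[\it Step 2 (Transfer).] While $\Phi(\hat\xi)>4$, apply a shortest word with gains in $[-M,M]$ such that
\[
\hat\xi'\in\Hn_{T\cup D}(1),\qquad|\hat\xi|^{5/4}\le|\hat\xi'|\le\tfrac12|\hat\xi|,\qquad\Phi(\hat\xi')\le\tfrac12\Phi(\hat\xi).
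\]

\item[\it Step 3 (Descend).] Put $N(x)=\bigl\lceil\sqrt{\log(1/\|v(x)\|)}\,\bigr\rceil$. Apply a word in $[-M,M]^{N(x)}$ that minimizes $|\hat\xi'|$ subject to
\[
\hat\xi'\in\Hn_T(1),\qquad|\hat\xi'|\ge|\hat\xi|^{5/4}.
\]
Repeat this step indefinitely.
\end{description}
\end{alg}

The lower bounds on $|\hat\xi'|$ keep the predictions within the accuracy of the model.

\subsection{Steering inside a horn}\label{sec:Steer}

We first construct words for the true system. All words in this subsection have gains bounded by a constant $M_0$ that depends only on $A$ and $Q$, and not on apertures. This bound is part of each assertion.

Consider $2$-jets at $0$ of maps fixing $0$, in normal coordinates. Call a continuous family of jets $(J_p)$, with $p$ in a compact set, \emph{realizable} if it is a uniform limit of families of jets of $g_{w(p)}$. In each approximating family the words $w(p)$ must have a common length and depend continuously on $p$. Compositions and uniform limits of realizable families are realizable.

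For a quadratic map $H$ and an invertible matrix $L$ put $L^*H=L^{-1}\circ H\circ L$. If $L$ is diagonal in the basis $(e_i)$ with entries $L_i$, then $L^*$ multiplies $H^l_{ij}$ by $L_iL_j/L_l$. In particular, $H_t:=(e^{tA})^*H$ has coefficients $e^{t\omega^l_{ij}}H^l_{ij}$. Jets compose according to
\begin{equation}\label{eq:Compose}
L'(\id+H')\circ L(\id+H)=L'L\,(\id+H+L^*H').
\end{equation}

\begin{lem}\label{lem:Jets}
There are an invertible real matrix $B$, diagonal in the basis $(e_i)$, and a convex set $\Kc$ of real quadratic maps with the following properties.
\begin{itemize}
\item[(a)] For any finitely many $H^{(s)}\in\Kc$, the family $B(\id+\sum_sp_sH^{(s)})$, indexed by probability vectors $p$, is realizable.
\item[(b)] If $I$ is a union of modes and $0\ne y\in E_I$, then $\{H(y)_{I^c}:H\in\Kc\}=E_{I^c}$.
\end{itemize}
\end{lem}

\begin{proof}
Invertible $2$-jets form a matrix group, through their action on polynomials modulo terms of degree three. Hence the $m$-th power of $\id+Z/m+o(1/m)$ converges to the jet of the time one map of the vector field $Z$, uniformly for bounded $Z$.

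By \eqref{eq:Normal}, repeating the gain $t/m$ exactly $m$ times and letting $m\to\infty$ realizes the linear jet $e^{-tA}$ for any $t\in\R$. The word $(\mu,-\mu)$ has the jet $\id+\mu^2(-A^2+2R)+O(\mu^3)$. Preceding it by $e^{tA}$ and following it by $e^{-tA}$ gives
\[
\id+\mu^2(-A^2+2R_t)+O(\mu^3).
\]
Take $\tau>0$, finitely many times $t_s$, and a probability vector $p$. Compose these jets with $t=t_s$ and $\mu=\sqrt{\tau p_s/m}$, and take the $m$-th power. As $m\to\infty$ this converges, uniformly in $p$, to the jet of the time $\tau$ map of $-A^2+2\sum_sp_sR_{t_s}$. By variation of constants, that jet is
\begin{equation}\label{eq:Block}
L\Bigl(\id+\sum_sp_sS_{t_s}\Bigr),\qquad L=e^{-\tau A^2},\qquad S=2\int_0^\tau(e^{-uA^2})^*R\,\ud u .
\end{equation}
So \eqref{eq:Block} is realizable with gains in $[-1,1]$. Since $S=2\tau R+O(\tau^2)$, we can fix $\tau$ such that $S^l_{ii}\ne0$ for $l\notin\{i,\bar\imath\}$. Let $\Kc_0$ be the convex hull of $\{S_t:t\in\R\}$.

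Let $c_1,\dots,c_d$ be the real eigenvalues of $A$, where $d=0$ is allowed. For a small fixed $\delta>0$ let $U_b$ be the word $(1/(c_b-\delta),1/(c_b+\delta))$. Its polynomial
\[
P_{U_b}(a)=\frac{(a-c_b)^2-\delta^2}{c_b^2-\delta^2}
\]
is negative at $c_b$, positive at the other real eigenvalues, and nonzero off the real axis. Compose $d+1$ jets of the form \eqref{eq:Block}, with the words $U_1,\dots,U_d$ between them. Put $B_0=\id$, $B_b=P_{U_b}(A)LB_{b-1}$, and $B=LB_d$. By \eqref{eq:Compose}, the resulting jets are $B(\id+H)$ with $H$ ranging over
\[
\Kc=H^\circ+B_0^*\Kc_0+\dots+B_d^*\Kc_0,
\]
where the fixed map $H^\circ$ comes from the $U_b$. This set is convex and satisfies (a).

For (b), let $\ell(\xi)=\sum_{l\notin I}\ell_l\xi_l$ be a nonzero real linear functional. By the separation theorem it suffices to show that $\ell(H(y))$ is unbounded above on $\Kc$. This holds if one of the real functions
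\[
F_b(t)=\ell\bigl((B_b^*S_t)(y)\bigr)=\sum_{l\notin I}\ \sum_{i,j\in I}\ell_l\,(B_b^*S)^l_{ij}\,y_iy_j\,e^{t\omega^l_{ij}},\qquad 0\le b\le d,
\]
is unbounded above. By (N1), terms with different $l$ or different unordered pairs $i,j$ have different exponents. So the set $\Omega$ of exponents with nonzero coefficient does not depend on $b$. It is nonempty, because it contains $\omega^l_{ii}$ whenever $\ell_ly_i\ne0$. No exponent has real part zero, so after reversing $t$ if necessary we may assume that $\alpha=\max\re\Omega>0$. Then
\[
e^{-\alpha t}F_b(t)=q_b(t)+o(1)\qquad(t\to\infty),
\]
where $q_b$ is a nonzero real trigonometric sum.

We claim that some $q_b$ has nonnegative mean. If $\alpha\notin\Omega$, all means vanish. Otherwise $\alpha$ comes from a real $\omega^l_{ij}$. Then $a_l=c_b$ for some $b$, and $a_i,a_j$ are either a conjugate pair or both real and different from $c_b$. Thus $(P_{U_b}(A)L)^*$ multiplies this coefficient by a negative number, and the means of $q_{b-1}$ and $q_b$ have opposite signs. This proves the claim.

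If $q_b$ has nonnegative mean, then $\limsup_{t\to\infty}q_b(t)>0$. Otherwise $|q_b|=2\max(q_b,0)-q_b$ would have mean zero, and so would $q_b^2$. But the mean of $q_b^2$ is the sum of the squared moduli of the coefficients of $q_b$. Hence $F_b$ is unbounded above.
\end{proof}

The next lemma turns approximate control of jets into exact control of the state. It is important that $\beta$ does not depend on the aperture.

\begin{lem}[Steering]\label{lem:Steer}
There is $\beta\ge1$ with the following property. For every nonempty union of modes $I$ and every $C\ge1$ there are $N$ and $r>0$ such that, if $\xi\in\Hn_I(C)$, $|\xi|\le r$, and $\psi:E_I\to E_{I^c}$ is continuous with $|\psi(y)|\le C|y|^2$, then some word $w$ of length $N$ maps $\xi$ to a point $\xi'$ with
\[
\xi'_{I^c}=\psi(\xi'_I),\qquad\beta^{-1}\le|P_w(a_i)|\le\beta\ \text{ for all }i,\qquad\frac{|\xi|}{2\beta}\le|\xi'|\le2\beta|\xi|.
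\]
\end{lem}

\begin{proof}
Choose $\beta$ such that the eigenvalues of $B$ have moduli in $[2/\beta,\beta/2]$. If $I^c$ is empty, take $w=(0)$. Otherwise let $\Delta\subset E_{I^c}$ be a simplex containing the ball of radius $C_1=\beta C+4\beta^2C+3$ about $0$.

Fix $y^0\in E_I$ with $|y^0|=1$. By Lemma~\ref{lem:Jets}(b), for each vertex $s$ of $\Delta$ there is $H^{(s)}\in\Kc$ with $(BH^{(s)}(y^0))_{I^c}=s$. Extend $s\mapsto H^{(s)}$ affinely to $\Delta$. By Lemma~\ref{lem:Jets}(a) there is a continuous family of words $w(s)$ of common length such that $\beta^{-1}\le|P_{w(s)}(a_i)|\le\beta$ and the quadratic part $\tilde H^{(s)}$ of $g_{w(s)}$ satisfies
\[
|\tilde H^{(s)}(y)_{I^c}-s|\le2\qquad(s\in\Delta)
\]
for all $y$ in a neighborhood of $y^0$ in $\R^n$. Finitely many of these neighborhoods cover the unit sphere of $E_I$. Pad their words to a common length $N$.

If $\xi\in\Hn_I(C)$ is small, one of these neighborhoods contains $\xi/|\xi|$. For the corresponding family,
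\[
\xi'(s):=g_{w(s)}(\xi)=P_{w(s)}(A)\xi+|\xi|^2\tilde H^{(s)}(\xi/|\xi|)+O(|\xi|^3).
\]
This gives the bounds on $|\xi'|$ for small $\xi$. It also shows that the continuous map
\[
\Theta(s)=|\xi|^{-2}\bigl(\xi'(s)_{I^c}-\psi(\xi'(s)_I)\bigr)
\]
satisfies $|\Theta(s)-s|\le\beta C+2+1+4\beta^2C=C_1$. Hence $s\mapsto s-\Theta(s)$ maps $\Delta$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $\Theta$.
\end{proof}

We describe this operation as \emph{steering onto the graph of $\psi$}, or onto $E_I$ if $\psi=0$. It lets a single mode set the convergence speed.

\begin{lem}[Descent]\label{lem:Descent}
Let $T$ be a mode, $C\ge1$, and $\sigma_T<\rho<1$. There are $N$ and $c>0$ such that every sufficiently small $\xi\in\Hn_T(C)$ is mapped by a word of length $N$ to a point $\xi'\in E_T$ with $c|\xi|\le|\xi'|\le\rho^N|\xi|$.
\end{lem}

\begin{proof}
Choose $\mu$ within distance one of $\re(1/a_T)$ such that $q=|1-\mu a_T|$ lies in $(0,\rho)$ and $(1-\mu a_i)(1-\mu a_j)\ne1-\mu a_l$ for all $i,j,l$. The last condition excludes only finitely many values. Comparing coefficients gives a unique real quadratic map $\psi:E_T\to E_{T^c}$ with
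\[
\psi\bigl((\id-\mu A)y\bigr)=(\id-\mu A)\psi(y)+\mu^2R(y)_{T^c}.
\]
By \eqref{eq:Normal}, the defect $\delta(\xi)=\xi_{T^c}-\psi(\xi_T)$ satisfies
\[
\delta(g_\mu(\xi))=(\id-\mu A)\delta(\xi)+O(|\xi|^3)
\]
on every fixed horn of $T$. Increase $C$ so that $|\psi(y)|\le(C-1)|y|^2$, and let $N_0$ be the length given by Lemma~\ref{lem:Steer} for this aperture.

Steer $\xi$ onto the graph of $\psi$ and apply the gain $\mu$ exactly $m$ times. For fixed $m$ and $\xi\to0$, these $m$ steps multiply the norm by $q^m(1+o(1))$ and leave a defect $O(|\xi|^3)$. The result therefore lies in $\Hn_T(C)$, and we steer it onto $E_T$. The total length is $N=2N_0+m$, and the norm has been multiplied by a factor between $q^m/(8\beta^2)$ and $8\beta^2q^m$. Since $N_0$ does not depend on $m$, we can fix $m$ with $8\beta^2q^m\le\rho^{2N_0+m}$.
\end{proof}

\begin{lem}[Landing]\label{lem:Land}
Let $a_j$ be real, $T=\{j\}$, and $C\ge1$. There is $N$ such that every sufficiently small $\xi\in\Hn_T(C)$ is mapped to $0$ by a word of length $N$.
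\end{lem}

\begin{proof}
We rescale as in bifurcation from a simple eigenvalue \cite{CR}. For $s\in\R$ and $z\in E_{T^c}$ put $\Gamma(s,\mu,z)=s^{-1}g_\mu(s(e_j+z))$. This extends to a $C^2$ map with $\Gamma(0,\mu,z)=(\id-\mu A)(e_j+z)$. It vanishes at $(0,1/a_j,0)$, where its derivative in $(\mu,z)$ is the invertible map
\[
(\dot\mu,\dot z)\mapsto-\dot\mu\,a_je_j+(\id-A/a_j)\dot z .
\]
The implicit function theorem gives $\mu(s)=1/a_j+O(s)$ and $z(s)=O(s)$ such that $g_{\mu(s)}(se_j+sz(s))=0$. Steer onto the graph of $\psi(se_j)=sz(s)$, cut off away from $s=0$, and apply the corresponding gain $\mu(s)$.
\end{proof}

It remains to pass from one horn to another.

\begin{lem}[Transfer]\label{lem:Transfer}
Let $T,D$ be modes with $0<\re a_T/\re a_D<1$, let $I=T\cup D$, and let $C\ge1$. There are $N$ and $c>0$ such that every sufficiently small $\xi\in\Hn_I(C)$ with $\Phi(\xi)\ge3$ is mapped by a word of length $N$ to a point $\xi'\in E_I$ with
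\[
c|\xi|\le|\xi'|\le\tfrac13|\xi|,\qquad\Phi(\xi')\le\tfrac13\Phi(\xi).
\]
\end{lem}

\begin{proof}
Put $\theta=1/(12\beta)$ and $\e=\theta^2/(768\beta^3)$. We first find a word $V$, independent of $C$, with
\[
\theta/2\le|P_V(a_T)|\le\theta,\qquad0<|P_V(a_D)|\le\e .
\]
Let $\varsigma$ be the sign of $\re a_T$ and put $\mu=\frac34\theta e^{t|\re a_T|}/|a_T|$. As $t\to\infty$, the modulus of $(1-\mu a)e^{-\varsigma ta}$ tends to $\frac34\theta$ for $a=a_T$, and to zero through positive values for $a=a_D$. Fix a large $t$ and replace the exponential by $(1-\varsigma ta/m)^m$ with $m$ large. This defines $V$.

In each case below we apply $V$ and then steer once. For small $\xi$ we have $\frac12|P_V(a_D)||\xi|\le|g_V(\xi)|\le2\theta|\xi|$. So the bounds on $|\xi'|$ hold with $c=|P_V(a_D)|/(4\beta)$, whatever fixed aperture is used in the steering. Write $X=|\xi_D|$ and $Y=|\xi_T|$, and define $X',Y'$ in the same way from $\xi'$.

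Consider first the result of steering onto $E_I$. The whole word has bounded length and bounded gains, so
\[
X'=m_DX+O(|\xi|^2),\qquad Y'=m_TY+O(|\xi|^2),
\]
where $|P_V(a_D)|/\beta\le m_D\le\beta\e$ and $m_T\ge\theta/(2\beta)$. Hence there is a constant $\Lambda\ge C$ such that $X,Y\ge\Lambda|\xi|^2$ implies $|\xi|^2\le X'\le2m_DX$ and $Y'\ge m_TY/2$.

\emph{Case 1: $X,Y\ge\Lambda|\xi|^2$.} Use the word just described. Since $\Phi(\xi)\ge X/(4Y^2)$,
\[
\Phi(\xi')\le\frac{2X'}{Y'^2}\le\frac{64\,m_D}{m_T^2}\,\Phi(\xi)\le\frac{256\beta^3\e}{\theta^2}\,\Phi(\xi)=\tfrac13\Phi(\xi).
\]

\emph{Case 2: $X<\Lambda|\xi|^2$.} Then $\xi\in\Hn_T(\Lambda)$. After $V$, steer onto $E_T$. This gives $\Phi(\xi')\le1\le\Phi(\xi)/3$.

\emph{Case 3: $Y<\Lambda|\xi|^2$.} Then $\xi\in\Hn_D(\Lambda)$ and $\Phi(\xi)\ge(\Lambda+1)^{-2}|\xi|^{-3}$. Fix $e\in E_T$ with $|e|=1$. After $V$, steer onto the graph of $\psi(y)=\Lambda'|y|^2e$, $y\in E_D$. Then $\xi'\in E_I$ and
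\[
\Phi(\xi')\le2\Lambda'^{-2}|\xi'|^{-3}\le2\Lambda'^{-2}c^{-3}|\xi|^{-3}.
\]
Since $c$ does not depend on $\Lambda'$, a sufficiently large constant $\Lambda'$ makes this at most $\Phi(\xi)/3$.
\end{proof}

\subsection{Convergence speed}

We now return to Algorithm~\ref{alg:Main}. For a given word, $\xi'$ denotes the true end point and $\hat\xi'$ the predicted one.

\begin{lem}\label{lem:Model}
Fix $M$ and let $r=|x-\xf|\to0$. The model at $x$ is well defined, $\hat a_i-a_i=O(r^2)$, and $|\hat\xi_i|-|\xi_i|=O(r^3)$. Uniformly over words of length at most $N(x)$ with gains in $[-M,M]$, the true trajectory stays within $r^{1-o(1)}$ of $\xf$, and
\[
\bigl||\hat\xi'_i|-|\xi'_i|\bigr|\le r^{3-o(1)}\qquad\text{for all }i.
\]
\end{lem}

\begin{proof}
At $\xf$, the difference $\hat v-v$ and its first two derivatives are $O(r^3)$, $O(r^2)$, and $O(r)$. Since $A$ is invertible, $\hat v$ has exactly one zero $\hat x$ in a small fixed ball about $\xf$, and $\hat x-\xf=O(r^3)$. Thus $\hat A-A=O(r^2)$ and $\hat Q-Q=O(r)$. By (N1), the eigenvalues and spectral projections change by $O(r^2)$, and $\hat h-h=O(r)$. So on any small ball about $\xf$ of radius $r_1\ge r$ we have $\hat v-v=O(r_1^3)$, and the true and model amplitudes of a point differ by $O(r_1^3)$.

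For $|\mu|\le M$ the maps $g_\mu$ and $\hat g_\mu$ have a common Lipschitz constant $K\ge1$ near $\xf$, and they fix $\xf$ and $\hat x$ respectively. Over $N$ steps, both trajectories therefore stay within $r_1=2K^Nr$ of $\xf$ and differ by $O(NK^Nr_1^3)$. Finally, $K^{N(x)}=r^{-o(1)}$.
\end{proof}

In particular, if $|\xi'|$ or $|\hat\xi'|$ is at least $r^{5/4}/2$, the amplitude errors are $o(|\xi'|^2)$. The true and predicted values of the norm and of $\Phi$ then agree up to a factor $1+o(1)$, and bounded apertures agree up to $o(1)$. The same holds for the current state.

\begin{lem}[Separation]\label{lem:Separate}
Let $\nu$ be sufficiently large and put $\gamma=\nu^{-2}$. There is $C$ such that the following holds when $r=|x_0-\xf|>0$ is small. Step~1 is well defined, takes $O(\log(1/r))$ iterations, and stays within $O(r^{2\gamma})$ of $\xf$. It ends at a point of $\Hn_J(C)$ of norm at least $r/2$. If $x_0\in G_\gamma$, then $J=D$.
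\end{lem}

\begin{proof}
Put $\alpha_i=\varsigma\re a_i$. Since $P_{W_b}(a)=(1+\varsigma a/\nu)^{b\nu^2}(1-e^{\nu^2}a)$,
\begin{equation}\label{eq:Mult}
\log|P_{W_b}(a_i)|=\nu^2+b\nu\alpha_i+O(1),
\end{equation}
with a bound independent of large $\nu$. Once $r$ is small in terms of $\nu$, the same formula holds with $\hat a_i$ on the left. For large $\nu$ and each $b$, these moduli are largest on $D$, and their minimum $\chi_-$ and maximum $\chi_+$ satisfy $1<\chi_-$ and $\chi_+<\chi_-^2$.

\emph{Existence of a pair $(b,t)$.} In this paragraph implied constants are independent of $\nu$, and $u=\log(1/|\hat\xi|)$ is large in terms of $\nu$. Let $t_b$ be the last $t$ with $|P_{W_b}(\hat A)^t\hat\xi|\le e^{-2\gamma u}$, and let $\hat\eta^b$ be the corresponding vector. By \eqref{eq:Mult},
\[
t_b=u\nu^{-2}\bigl(1+O(1/\nu)\bigr),\qquad|\hat\eta^b|\ge e^{-3\gamma u}.
\]
Suppose $\hat\eta^b$ lies in no horn $\Hn_J(1)$ of a mode. Then two indices $i,l$ from different modes have amplitudes between $|\hat\eta^b|^2$ and $|\hat\eta^b|$, so that
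\[
\bigl|\log|\hat\eta^b_i/\hat\eta^b_l|\bigr|\le3u/\nu^2 .
\]
On the other hand, \eqref{eq:Mult} gives
\[
\log|\hat\eta^b_i/\hat\eta^b_l|=\log|\hat\xi_i/\hat\xi_l|+b(\alpha_i-\alpha_l)u/\nu+O(u/\nu^2).
\]
Since $\alpha_i\ne\alpha_l$, for large $\nu$ a given pair $i,l$ can satisfy both relations for at most one $b$. There are fewer than $n^2$ pairs, so some $\hat\eta^b$ lies in a horn. Thus Step~1 is well defined, and its choice satisfies $|\hat\eta|\le|\hat\xi|^{2\gamma}$ and $t=O(\log(1/r))$.

\emph{Typical initial conditions.} Now fix $\nu$. If $x_0\in G_\gamma$, then $|\hat\xi_D|\ge\frac12|\hat\xi|^{1+\gamma}$ for small $r$. Since $D$ is expanded most,
\[
|\hat\eta_D|/|\hat\eta|\ge\tfrac12|\hat\xi|^\gamma>|\hat\eta| .
\]
So $\hat\eta$ is not in $\Hn_J(1)$ for any $J\ne D$.

\emph{The true trajectory.} For the chosen $b$ put $\eta^{(s)}=P_{W_b}(A)^s\xi$. By Lemma~\ref{lem:Model} and the bound on $t$,
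\[
|\eta^{(t)}_i|=(1+o(1))|\hat\eta_i|+O(\chi_+^tr^3),\qquad\chi_+^tr^3\le r(\chi_-^tr)^2=O(r|\hat\eta|^2).
\]
Hence $\eta^{(t)}\in\Hn_J(2)$ and $|\eta^{(t)}|=O(r^{2\gamma})$.

Let $\xi^{(s)}$ be the true state after $s$ applications of $W_b$, and fix $\chi$ with $\sqrt{\chi_+}<\chi<\chi_-$. In a small fixed ball, $g_{W_b}$ multiplies norms by at least $\chi$ and differs from its linear part by at most $K|\xi|^2$. Up to and including a first exit from this ball,
\[
|\xi^{(s)}-\eta^{(s)}|\le K\sum_{m=1}^s\chi_+^{m-1}|\xi^{(s-m)}|^2\le K\sum_{m\ge1}\chi_+^{m-1}\chi^{-2m}\,|\xi^{(s)}|^2=K'|\xi^{(s)}|^2 .
\]
If the ball is small enough, this yields $|\xi^{(s)}|\le2|\eta^{(s)}|=O(r^{2\gamma})$ for such $s\le t$. So for small $r$ no exit occurs up to time $t$. The estimate at $s=t$ puts $\xi^{(t)}$ in a horn $\Hn_J(C)$ of fixed aperture, and $|\xi^{(t)}|\ge|\xi|\ge r/2$. Within one application of $W_b$ the norm grows by at most a constant factor.
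\end{proof}

We can now state the main result.

\begin{thm}\label{thm:Main}
Let $f$ be $C^3$ near a nondegenerate fixed point $\xf$. Let $\nu$ and $M$ be sufficiently large and put $\gamma=\nu^{-2}$. Then the following hold whenever $r=|x_0-\xf|>0$ is sufficiently small.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:Main} is well defined and uses gains of modulus at most $\max(M,e^{\nu^2})$. Its trajectory satisfies $|x_k-\xf|\le r^\gamma$ for all $k$, and
\[
\limsup_{k\to\infty}|x_k-\xf|^{1/k}\le\lambda_+<1 .
\]
\item[(ii)] If $x_0\in G_\gamma$, then
\[
\lim_{k\to\infty}|x_k-\xf|^{1/k}=\lambda_-=\min_i\frac{|\im a_i|}{|a_i|}.
\]
\item[(iii)] If $x_0\in G_\gamma$ and $\ud f|_{\xf}$ has a real eigenvalue, this limit is zero. In that case Step~3 can be replaced by one word with gains in $[-M,M]$, computed from $f$ itself rather than from the model, so that $x_k=\xf$ after $O(\log(1/r))$ iterations.
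\end{itemize}
The speed in (ii) is optimal in the following sense.
\begin{itemize}
\item[(iv)] There is a neighborhood $U$ of $\xf$ such that every trajectory of \eqref{eq:PFC}, with arbitrary real gains, that starts at $x_0\ne\xf$, stays in $U$, and converges to $\xf$ satisfies $\liminf_k|x_k-\xf|^{1/k}\ge\lambda_-$.
\end{itemize}
\end{thm}

\begin{proof}
We begin with (iv) and may assume that $\lambda_->0$. Then no eigenvalue is real, and $m(\mu)=\min_i|1-\mu a_i|$ is at least $\lambda_-$ and at least $|\mu|\min_i|\im a_i|$. So for $x$ near $\xf$ and all $\mu\in\R$,
\[
|g_\mu(x)-\xf|\ge m(\mu)|x-\xf|-K|\mu||x-\xf|^2\ge\lambda_-\bigl(1-K'|x-\xf|\bigr)|x-\xf| .
\]
This implies (iv).

Let $M\ge M_0$, and let $\nu$ and $C\ge20$ be as in Lemma~\ref{lem:Separate}. Step~1 ends in $\Hn_J(C)$. For small $r$, the mode $T$ first chosen in Step~1 satisfies $\sigma_T=\lambda_-$. If $x_0\in G_\gamma$, then $J=D$, so this choice is kept.

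\emph{Step 2.} If this step is not skipped, then $J=D\ne T$ and $0<\re a_T/\re a_D<1$. Suppose a round starts at a small $\xi\in\Hn_{T\cup D}(C)$ with $\Phi(\hat\xi)>4$. Then $\Phi(\xi)\ge3$. By Lemma~\ref{lem:Model}, the word from Lemma~\ref{lem:Transfer} satisfies the constraints of Step~2. So the chosen word has bounded length, and by Lemma~\ref{lem:Model} again its true end point satisfies
\[
\xi'\in\Hn_{T\cup D}(2),\qquad|\xi'|\le\tfrac23|\xi|,\qquad\Phi(\xi')\le\tfrac23\Phi(\xi).
\]
Initially $\Phi(\xi)\le2|\xi|^{-3}=O(r^{-3})$. Hence Step~2 ends after $O(\log(1/r))$ iterations, all within $O(r^{2\gamma})$ of $\xf$. At its end $\Phi(\xi)\le5$, so $|\xi_D|\le20|\xi|^2$. Thus Step~3 starts in $\Hn_T(C)$, whether or not Step~2 was skipped. Together with Lemma~\ref{lem:Land}, this proves the finite time assertion in (iii).

\emph{Step 3.} Fix $\rho\in(\sigma_T,1)$ and let $N_\rho$ and $c<1$ be given by Lemma~\ref{lem:Descent}. Consider a round that starts at a small $\xi\in\Hn_T(C)$, and put $N=N(x)$. Applying that lemma $\lfloor N/N_\rho\rfloor\ge1$ times and padding gives a word of length $N$ with end point in $E_T$. The norm of this end point lies between $c^N|\xi|=|\xi|^{1+o(1)}$ and $\rho^{N-N_\rho}|\xi|$. By Lemma~\ref{lem:Model} the word satisfies the constraints of Step~3. The constraint set is compact, so a minimizer exists, and its true end point satisfies
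\begin{equation}\label{eq:Round}
\xi'\in\Hn_T(2),\qquad|\xi'|\le2\rho^{N-N_\rho}|\xi| .
\end{equation}

Use \eqref{eq:Round} first with one fixed $\rho\in(\lambda_+,1)$. For small $r$ it shows that every round is well defined and at least halves the norm. By Lemma~\ref{lem:Model} all intermediate states lie within $r^{2\gamma-o(1)}$ of $\xf$, so $|x_k-\xf|\le r^\gamma$ throughout. Moreover, the lengths of the rounds tend to infinity, and for every $\rho\in(\sigma_T,1)$ the estimate \eqref{eq:Round} holds from some round on.

Let round $s$ start at time $k_s$, and let $u_s=\log(1/|\xi|)$ at that time. Summing the logarithms in \eqref{eq:Round} gives
\[
k_s\log(1/\rho)\le(1+o(1))\,u_s .
\]
Since $k_{s+1}-k_s=O(\sqrt{u_s})$, the same holds with $k_{s+1}$ on the left. For $k_s\le k\le k_{s+1}$, Lemma~\ref{lem:Model} gives $|x_k-\xf|\le e^{-(1-o(1))u_s}$. Therefore $\limsup_k|x_k-\xf|^{1/k}\le\rho$, and we may let $\rho$ decrease to $\sigma_T$.

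We always have $\sigma_T\le\lambda_+$, which proves (i). On $G_\gamma$ we have $\sigma_T=\lambda_-$, which together with (iv) proves (ii) and the remaining assertion of (iii).
\end{proof}

\begin{rem}
The order $\log(1/r)$ in (iii) is optimal for bounded gains if some eigenvalue $a_l$ is not real. Indeed, $|x_k-\xf|\le K^kr$ as long as $K^kr$ is small, and then
\[
|(x_{k+1}-\xf)_l|\ge\sigma_l|(x_k-\xf)_l|-O(K^{2k}r^2).
\]
For $x_0\in G_\gamma$, reaching $\xf$ at time $k$ thus requires that $K^kr$ is not small or that $K_1^kr^2\ge r^{1+\gamma}$, with a constant $K_1$. In both cases $k$ is at least a constant multiple of $\log(1/r)$.
\end{rem}

\begin{rem}
The theorem covers fixed points whose linearization is not stabilized by any gain sequence. Let $A$ have the eigenvalues $a_{1,2}=1\pm\mathrm i\sqrt5$ and $a_{3,4}=-3\pm3\mathrm i$. An integer relation requires $m_1=m_2=3m_3=3m_4$, so (N1) holds. By Bernoulli's inequality,
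\[
|1-\mu a_1|^6|1-\mu a_3|^2\ge(1-6\mu+18\mu^2)(1+6\mu+18\mu^2)\ge1 .
\]
So $|\xi_1|^3|\xi_3|$ never decreases in the linearization. Yet for every $Q$ satisfying (N2), Algorithm~\ref{alg:Main} converges from a full neighborhood, with speed $1/\sqrt2$ on $G_\gamma$.
\end{rem}

\subsection{From local to global}

On a chaotic set, the uncontrolled dynamics supplies an initial condition close to the orbit.

\begin{cor}
Let $f$ be $C^3$ and let $m$ be an ergodic invariant probability measure with compact support $X$. Suppose that $f^{\circ p}$ has fixed points in $X$ and that all of them are nondegenerate. Iterate $f$ until $\|f^{\circ p}(x)-x\|<\delta$, and then start Algorithm~\ref{alg:Main} for $f^{\circ p}$, unless $x$ is already fixed. If $\nu,M$ are large and then $\delta$ is small, the controlled trajectory converges for $m$-almost every initial condition to a fixed point of $f^{\circ p}$, with speed at most the value $\lambda_+$ of that point.
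\end{cor}

\begin{proof}
The fixed points in $X$ are isolated, hence finite in number, so one pair $\nu,M$ serves for all of them. By compactness, for small $\delta$ every $x\in X$ with $\|f^{\circ p}(x)-x\|<\delta$ lies in one of the neighborhoods from Theorem~\ref{thm:Main}(i). The set of these $x$ is nonempty and relatively open in $X$, so it has positive measure. By ergodicity, almost every orbit enters it.
\end{proof}

\section{Adaptive PFC for the Three-Dimensional H\'enon Map}

Consider the generalized H\'enon map \cite{BK}
\[
f(u_1,u_2,u_3)=(1.76-u_2^2-0.1\,u_3,\ u_1,\ u_2),
\]
which also serves as a test case for stalled control in \cite{Faster}. We study the fixed point $\xf=(c,c,c)$ with $2c=\sqrt{8.25}-1.1$.

\subsection{Calculating the speeds}

The characteristic polynomial of $\ud f|_{\xf}$ is $\chi^3+2c\chi+0.1$. It is increasing, and its real root $\chi_1$ lies in $(-0.06,-0.05)$. Thus $a_1=1-\chi_1$ and $\re a_{2,3}=1+\chi_1/2$. Approximately,
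\[
a_1\approx1.056,\qquad a_{2,3}\approx0.972\pm1.332\,\mathrm i,\qquad s:=a_1/\re a_2\approx1.087 .
\]
An integer relation requires $m_2=m_3$ and $m_1s+2m_2=0$. Since $1<s<2$, there is no nonzero solution with $|m_1|+2|m_2|\le6$, so (N1) holds.

The eigenvectors are multiples of $(\chi^2,\chi,1)$ with $\chi\ne0$, so each $Q(e_i,e_i)$ is a nonzero multiple of $(1,0,0)$. This vector is cyclic for $\ud f|_{\xf}$, so all its amplitudes are nonzero. Hence (N2) holds.

The best gain for the complex mode is $\mu\approx0.357$, and for this gain $|1-\mu a_1|\approx0.62$ is below $\sigma_2\approx0.81$. Therefore
\[
\lambda_\infty=\lambda_+\approx0.81,\qquad\lambda_-=0 .
\]
In the linearization, neither stalling nor any other gain sequence improves on the best constant gain for typical initial conditions. For the map itself, Theorem~\ref{thm:Main} gives superlinear convergence, or exact arrival at $\xf$, from all typical initial conditions close enough to $\xf$.

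\subsection{The exceptional initial conditions}

The same fixed point shows that $G_\gamma$ cannot be replaced by a full neighborhood in Theorem~\ref{thm:Main}(ii), and that the bound in (i) can be sharp when $\lambda_-<\lambda_+$.

\begin{prop}\label{prop:Cusp}
For this fixed point there are a ball $U$ about $\xf$ and an open set $Z\subset U$ with $\xf\in\overline Z$ such that every trajectory of \eqref{eq:PFC}, with arbitrary real gains, that starts in $Z$, stays in $U$, and converges to $\xf$ satisfies $\liminf_k|x_k-\xf|^{1/k}\ge\lambda_+$.
\end{prop}

\begin{proof}
We use Poincar\'e's linearization theorem \cite{Arnold}. It states that an analytic vector field is analytically conjugate to its linear part near a zero, provided that the eigenvalues have real parts of one sign and none is a sum of two or more eigenvalues, with repetitions allowed. This applies to $v$ because $1<s<2$. So on a ball $U$ of small radius $\delta$ there are coordinates $(y,z)\in\R\times\mathbb C$ in which $v=-(a_1y,a_2z)$.

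Let $Z'=\{x\in U: z\ne0,\ |y|\le|z|^s\}$. Suppose that $x\in Z'$ and that $g_\mu(x)\in U$ has coordinates $(y',z')$. Since $\|v(x)\|$ is comparable to $|z|$ on $Z'$, we have $(1+|\mu|)|z|=O(\delta)$. Taylor's formula on the segment from $x$ to $g_\mu(x)$ gives
\[
y'=(1-\mu a_1)y+O(\mu^2|z|^2),\qquad z'=(1-\mu a_2)z+O(\mu^2|z|^2),
\]
with constants independent of $\mu$ and $\delta$. By Bernoulli's inequality,
\[
|1-\mu a_2|^{2s}\ge1+s\bigl(|1-\mu a_2|^2-1\bigr)=(1-\mu a_1)^2+(s|a_2|^2-a_1^2)\mu^2,
\]
and $s|a_2|^2>2>a_1^2$. Combining this with the growth as $|\mu|\to\infty$, we find $c_0>0$ such that
\[
|1-\mu a_2|^s-|1-\mu a_1|\ge c_0\mu^2(1+|\mu|)^{s-2}\qquad(\mu\in\R).
\]
Since $t\mapsto t^s$ is Lipschitz on bounded intervals, it follows for small $\delta$ that
\[
|z'|^s-|y'|\ge\mu^2|z|^2\Bigl(c_0\bigl((1+|\mu|)|z|\bigr)^{s-2}-K\Bigr)\ge0 .
\]
Also, $|1-\mu a_2|\ge\max(\lambda_+,|\mu||\im a_2|)$ gives
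\[
|z'|\ge\lambda_+\bigl(1-K'|\mu z|\bigr)|z|>0 .
\]
Thus the trajectory remains in $Z'$. If it converges, then $|\mu_kz_k|=O(\|x_{k+1}-x_k\|)$ tends to zero, and the last inequality gives the asserted bound. Take for $Z$ the interior of $Z'$.
\end{proof}

\section{Discussion}

At a nondegenerate periodic orbit of a $C^3$ map, and for typical nearby initial conditions, the optimal local speed of PFC is set by the most favorable eigenvalue. The other modes can be held at quadratic size by corrections that do not affect the asymptotic speed. Algorithm~\ref{alg:Main} finds these corrections from Taylor data at the current state.

The method demands more than that of \cite{BTK}. It needs second derivatives, gains of both signs that may be large, and a nonconvex search in each round. How large $\nu$ and $M$ must be, and how small the neighborhood, depends on the orbit. The result concerns asymptotic speed in exact arithmetic. We have made no simulations and claim no robustness against noise of fixed size.

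Two questions remain open. The proof uses negative gains to run the flow of $f-\id$ backwards, and we do not know the optimal speed for gains restricted to $(0,1)$. Also, the best speed that can be guaranteed on a full neighborhood lies between $\lambda_-$ and $\lambda_+$. Proposition~\ref{prop:Cusp} shows that the upper value occurs, but we have not determined this quantity for every spectrum.

\end{document}
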